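# Ex²MCMC: Geometric Ergodicity through a Random Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Lagutin et al. (2021) that the Explore-Exploit sampler Ex²MCMC is $V$-uniformly geometrically ergodic. We write the global move as a random map that sends all states of small importance weight to a single point. Positive and negative mass cancel at that point, and a two-line induction gives the theorem. No small set, concentration inequality or general ergodic theorem is used. The constants are explicit and at least as good as the original ones, and the importance weights need not have finite variance.

## 1 Introduction

Consider the task of drawing from a distribution $\Pi$ whose normalizing constant is unknown. Markov chain Monte Carlo does this by iterating a kernel that preserves $\Pi$, and one wants to know how fast the iterates converge. A kernel built on independent proposals can cross the state space in one step, but it sticks where the importance weight is large. Iterated Sampling Importance Resampling (i-SIR; Andrieu et al., 2010), for example, is geometrically ergodic only if the weight is essentially bounded (Andrieu et al., 2018).

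The Ex²MCMC algorithm of Lagutin et al. (2021) follows each i-SIR step by a local move. Their main result is Theorem 4, which became Theorem 2 in the revised version (Samsonov et al., 2022). It states that a drift condition on the local move restores geometric ergodicity, provided the weight is bounded on the level sets of the drift function. Their proof establishes minorization and drift conditions for the composed kernel and then quotes a quantitative Harris theorem. We show that the result can be read directly from the form of the i-SIR step.

**Contributions**

- We prove the theorem from first principles (Theorem 2). The whole proof consists of Section 2.1 and Appendices A.1 and A.2.
- We recover the dependence on the number $N$ of proposals by a symmetry argument that replaces the finite variance assumption (Proposition 3).
- We check that nothing is lost. Our bound implies the bound with the original constants (Appendix B), and a moment condition implicit in those constants cannot be omitted (Appendix C).

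## 2 Ex²MCMC

### 2.1 From i-SIR to a random map

Let $\Pi$ and $\Lambda$ be probability measures on $(\mathbb X,\mathcal X)$ with $\Pi(dx)=w(x)\Lambda(dx)$, where $w:\mathbb X\to(0,\infty)$. Let $X^2,X^3,\dots$ be independent with law $\Lambda$, and put $S_n=\sum_{i=2}^n w(X^i)$, with $S_1=0$. Fix $N\ge2$. The i-SIR kernel is

$$
P_Nf(x)=\mathbb E\left[\frac{w(x)f(x)+\sum_{i=2}^N w(X^i)f(X^i)}{w(x)+S_N}\right].
$$

We make the selection in two stages. First choose $Y$ among $X^2,\dots,X^N$, taking index $i$ with probability $w(X^i)/S_N$. Then draw an independent uniform variable $U$ on $(0,1)$, and set

$$
T=\frac{1-U}{U}\,S_N,\qquad
F(x)=\begin{cases}Y&\text{if }w(x)\le T,\\ x&\text{otherwise.}\end{cases}\tag{1}
$$

Given the proposals and the chosen index, the event $\{T\ge t\}$ has probability $S_N/(t+S_N)$. So, given the proposals, $F(x)$ selects index $i$ with probability $w(X^i)/(w(x)+S_N)$. Hence

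$$
P_Nf(x)=\mathbb E[f(F(x))].\tag{2}
$$

Since the proposals are exchangeable, the same computation gives, for $t\ge0$,

$$
\mathbb P(Y\in dy,\ T\ge t)=\mathbb E\left[\frac{N-1}{t+w(y)+S_{N-1}}\right]\Pi(dy).\tag{3}
$$

The point of (1) is that the pair $(Y,T)$ does not depend on $x$.

**Lemma 1.** *We have $\Pi P_N=\Pi$. Moreover, for every measurable $V\ge0$,*

$$
P_NV\le V+\mathbb E[V(Y)]\le V+(N-1)\Lambda(V).
$$

The invariance is known (Andrieu et al., 2018). Both statements are proved in Appendix A.1.

### 2.2 From the random map to geometric ergodicity

The Ex²MCMC kernel is $K_N=P_NR$, where $R$ is a Markov kernel called the rejuvenation kernel. For a finite signed measure $\mu$ and a measurable $V:\mathbb X\to[1,\infty)$, write

$$
\|\mu\|_V=|\mu|(V)=\sup_{|f|\le V}|\mu(f)|,\qquad \|\mu\|_1=|\mu|(\mathbb X),\qquad \mathsf V_d=\{V\le d\}.
$$

**A1.** There are a measurable $V:\mathbb X\to[1,\infty)$, $\lambda\in[0,1)$ and $b\in[0,\infty)$ such that

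- (i) $\Pi R=\Pi$;
- (ii) $RV\le\lambda V+b$;
- (iii) $w$ is bounded on every level set $\mathsf V_d$;
- (iv) $\Lambda(V)<\infty$.

Conditions (i)–(iii) follow from the hypotheses of the original theorem. We use neither the uniqueness of the invariant law of $R$ nor the finiteness of $\operatorname{Var}_\Lambda[w]$, both assumed by Samsonov et al. (2022). Condition (iv) is implicit in the original theorem, because $\Lambda(V)$ enters its constants (Lagutin et al., 2021, eq. (71)). Without (iv) the conclusion can fail; see Appendix C.

**Theorem 2.** *Assume A1 and let $N\ge2$. Let $m\ge0$ be any constant with $P_NV\le V+m$, for instance $m=(N-1)\Lambda(V)$. Take $d\ge1$ so large that*

$$
\bar\lambda:=\lambda+\frac{2(b+m)}{1+d}<1,
$$

*let $L\in(0,\infty)$ be an upper bound for $w$ on $\mathsf V_d$, and set*

$$
\epsilon_N=\mathbb E\left[\frac{S_N}{L+S_N}\right]>0,\qquad \kappa_N=1-\epsilon_N(1-\bar\lambda)<1 .
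$$

*Then $\Pi(V)\le b/(1-\lambda)$ and, for all $x\in\mathbb X$ and $k\ge0$,*

$$
\|K_N^k(x,\cdot)-\Pi\|_V\le\max\{1+d,\ V(x)+\Pi(V)\}\,\kappa_N^k\le\frac{1+d}{2}\,\{V(x)+\Pi(V)\}\,\kappa_N^k.\tag{4}
$$

The proof, in Appendix A.2, has two steps. With probability $\epsilon_N$ we have $T\ge L$, and then $F$ collapses all of $\mathsf V_d$ to one point. What survives of a signed measure of total mass zero is then controlled by its part outside $\mathsf V_d$ (Lemma 4). This estimate and A1(ii) shrink bounds on $\|\cdot\|_1$ and $\|\cdot\|_V$ by the same factor $\kappa_N$.

### 2.3 Dependence on the number of proposals

Lagutin et al. (2021) observe that their rate improves with $N$. Samsonov et al. (2022) add that the rate and the prefactor converge at speed $O(1/N)$. The next result gives both properties for (4), in terms of the overlap $\alpha=\Lambda(1\wedge w)\in(0,1]$ between proposal and target.

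**Proposition 3.** *Assume A1. The choice $m=\{\Pi(V)+\Lambda(V)\}/\alpha$ is admissible in Theorem 2 for every $N\ge2$. Hence $d$, $L$, $\bar\lambda$ and the prefactor in (4) can be fixed independently of $N$. The rate $\kappa_N$ then decreases with $N$, and*

$$
0\le\kappa_N-\bar\lambda\le\frac{1\vee L}{\alpha N}.
$$

The proof is in Appendix A.3.

### 2.4 Related Work

The proof of Lagutin et al. (2021, Appendix B.3) has four parts:

1. a minorization of $P_N$ on level sets, by Jensen's inequality;
2. a drift bound for $P_N$, by a second use of Jensen's inequality and a deviation bound for the sum of the weights, which needs finite variance and $N\ge3$;
3. two lemmas that transfer these properties to $K_N$;
4. the quantitative Harris theorem of Douc et al. (2018, Theorem 19.4.1).

The fourth part can be replaced by the elementary arguments of Hairer and Mattingly (2011) or Cañizo and Mischler (2021). The shortest earlier route we know combines the first three parts with the "alternative proof" of Theorem 3.2 in the latter paper. **The idea of propagating two coupled inequalities, for $\|\mu\|_1$ and $\|\mu\|_V$, is due to Cañizo and Mischler**, and our induction is a variant of theirs. They derive the first inequality from a minorization, through a local coupling lemma and a case distinction, and conclude with the eigenvalues of a $2\times2$ matrix.

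Here the first inequality comes straight from (1), so the minorization, the transfer lemmas and the local coupling lemma are not needed. The drift bound reduces to $V(F(x))\le V(x)+V(Y)$. Treating $P_N$ and $R$ separately also lets the induction close at the rate $1-\epsilon_N(1-\bar\lambda)$, with no eigenvalue to compute and no weight to tune.

The map (1) is the i-SIR analogue of the common draws coupling of the independent Metropolis–Hastings algorithm (Liu, 1996; Corcoran and Tweedie, 2002; Deligiannidis et al., 2024). The kernel density in (3) is known; see Bertholom et al. (2026, eq. (9)). For a diffuse target and bounded weights, they show that $1-\epsilon_N$, with $L=\operatorname{ess\,sup}w$, is the exact rate of i-SIR alone.

## 3 Conclusions

The geometric ergodicity of Ex²MCMC rests on one feature of i-SIR: the candidate and the acceptance threshold can be drawn without looking at the current state. Using this directly gives a shorter proof, weaker hypotheses and a simpler rate. Like the original theorem, the argument concerns independent proposals. It does not cover proposals that depend on the current state.

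## References

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society: Series B*, 72(3):269–342.

Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2):842–872.

Bertholom, F., Douc, R., and Roueff, F. (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Cañizo, J. A. and Mischler, S. (2021). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

Corcoran, J. N. and Tweedie, R. L. (2002). Perfect sampling from independent Metropolis–Hastings chains. *Journal of Statistical Planning and Inference*, 104(2):297–314.

Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

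Douc, R., Moulines, E., Priouret, P., and Soulier, P. (2018). *Markov Chains*. Springer.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser.

Lagutin, E., Selikhanovych, D., Thin, A., Samsonov, S., Naumov, A., Belomestny, D., Panov, M., and Moulines, E. (2021). Ex²MCMC: Sampling through Exploration Exploitation. Early version of arXiv:2111.02702.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6:113–119.

Samsonov, S., Lagutin, E., Gabrié, M., Durmus, A., Naumov, A., and Moulines, E. (2022). Local-Global MCMC kernels: the best of both worlds. In *NeurIPS 2022*. arXiv:2111.02702.

# Supplementary Material

## A Proofs of the results of Section 2

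For a Markov kernel $Q$ and a finite signed measure $\mu$, we have $|\mu Q|\le|\mu|Q$. Hence

$$
\|\mu Q\|_1\le\|\mu\|_1,\qquad \|\mu Q\|_V\le|\mu|(QV).\tag{5}
$$

### A.1 Proof of Lemma 1

By (2), and (3) with $t=w(x)$,

$$
\Pi(dx)P_N(x,dy)=\mathbb P(T<w(x))\,\Pi(dx)\delta_x(dy)+\mathbb E\left[\frac{N-1}{w(x)+w(y)+S_{N-1}}\right]\Pi(dx)\Pi(dy).
$$

This measure is symmetric in $(x,y)$, so its marginals $\Pi$ and $\Pi P_N$ agree. For the second statement, take expectations in $V(F(x))\le V(x)+V(Y)$ and $V(Y)\le\sum_{i=2}^NV(X^i)$. ∎

### A.2 Proof of Theorem 2

Put $r=(1+d)/2$. We begin with the cancellation estimate.

**Lemma 4.** *If $\mu(\mathbb X)=0$, then*

$$
\|\mu P_N\|_1\le(1-\epsilon_N)\|\mu\|_1+\epsilon_N\|\mu\|_V/r .
$$

*Proof.* Consider the random set $A=\{x:w(x)\le T\}$, and put $p=|\mu(A)|$ and $q=|\mu|(A^c)$. For $|f|\le1$,

$$
|\mu(f\circ F)|=|f(Y)\mu(A)+\mu(f\mathbf 1_{A^c})|\le p+q\le\|\mu\|_1 .
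$$

Since $\mu(A)=-\mu(A^c)$, we have $p\le q$. The event $\{T\ge L\}$ has probability $\epsilon_N$, and on it $V>d$ throughout $A^c$. On this event, therefore,

$$
r(p+q)\le p+dq\le\|\mu\|_V .
$$

By (2), $\mu P_Nf=\mathbb E[\mu(f\circ F)]$. Use the second bound on $\{T\ge L\}$ and the first on its complement. ∎

*Proof of Theorem 2.* Put $c=\bar\lambda r=\lambda r+m+b$, which is positive by A1(ii). Suppose that

$$
\mu(\mathbb X)=0,\qquad\|\mu\|_1\le a,\qquad\|\mu\|_V\le ca.\tag{6}
$$

Lemma 4, (5) and the bounds $RV\le\lambda V+b$ and $P_NV\le V+m$ give

$$
\begin{aligned}
\|\mu K_N\|_1&\le\|\mu P_N\|_1\le(1-\epsilon_N+\epsilon_N\bar\lambda)\,a=\kappa_Na,\\
\|\mu K_N\|_V&\le\lambda\|\mu P_N\|_V+b\|\mu P_N\|_1\le(\lambda\bar\lambda r+\lambda m+\kappa_Nb)\,a\le c\,\kappa_Na .
\end{aligned}
$$

The last step uses $\lambda\le\bar\lambda\le\kappa_N$. Thus $\mu K_N$ satisfies (6) with $\kappa_Na$ in place of $a$, and by induction $\|\mu K_N^k\|_V\le ca\,\kappa_N^k$.

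To see that $\Pi(V)$ is finite, we use the usual truncation. By A1(i) and (ii),

$$
\Pi(V\wedge n)=\Pi R^k(V\wedge n)\le\Pi\big(\{\lambda^kV+b/(1-\lambda)\}\wedge n\big).
$$

Letting $k\to\infty$ and then $n\to\infty$ gives $\Pi(V)\le b/(1-\lambda)$.

Now take $\mu=\delta_x-\Pi$ and define $a$ by $ca=\max\{2r,\ V(x)+\Pi(V)\}$. Then $a\ge2$ because $c\le r$, so (6) holds. Since $\Pi K_N=\Pi$ by Lemma 1 and A1(i), we obtain the first inequality in (4). The second follows from $r\ge1$ and $V(x)+\Pi(V)\ge2$. ∎

### A.3 Proof of Proposition 3

One estimate controls both $m$ and $\epsilon_N$.

**Lemma 5.** *For $n\ge1$ and $t>0$,*

$$
g_n(t):=n\,\mathbb E\left[\frac{t}{t+S_n}\right]\le\frac{1\vee t}{\alpha}.
$$

*Proof.* The function $g_n(t)$ is nondecreasing and $g_n(t)/t$ is nonincreasing. Hence, for $s>0$,

$$
g_n(s)\ge\Big(1\wedge\frac st\Big)g_n(t)\ge\frac{1\wedge s}{1\vee t}\,g_n(t).
$$

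Put $s=w(y)$ and integrate against $\Lambda(dy)$. The right side gives $\alpha g_n(t)/(1\vee t)$. The left side gives $1$, because each of $n$ exchangeable self-normalized weights has mean $1/n$. ∎

*Proof of Proposition 3.* By (3) with $t=0$, the law of $Y$ is $g_{N-1}(w(y))\Lambda(dy)$. By Lemma 5 it is at most $(\Lambda+\Pi)/\alpha$, so Lemma 1 shows that $m$ is admissible. Next,

$$
\kappa_N-\bar\lambda=(1-\bar\lambda)\,\mathbb E\left[\frac{L}{L+S_N}\right]=(1-\bar\lambda)\,\frac{g_N(L)}{N}.
$$

This decreases with $N$ because $S_N$ increases, and Lemma 5 gives the stated bound. ∎

## B Comparison with the original constants

This appendix and the next are not used in the proofs above.

Lagutin et al. (2021) work with a particular constant $m$ satisfying $P_NV\le V+m$, which they call $b_{P_N}$. They take $1+d=4(b+m)/(1-\lambda)$ and $L=\sup_{\mathsf V_d}w$. We read their (73)–(74) with the drift constant $b+m$ of $K_N$, as their Lemma 9 prescribes. Their prefactor $\tilde c$ and rate $\tilde\kappa$ are then

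$$
\tilde c=(1+\lambda)\left(1+\frac{\bar b}{(1-\tilde\epsilon)(1-\bar\lambda)}\right),\qquad
\log\tilde\kappa=\frac{\log(1-\tilde\epsilon)\,\log\bar\lambda}{\log(1-\tilde\epsilon)+\log\bar\lambda-\log\bar b},
$$

where

$$
\tilde\epsilon=\frac{(N-1)\Pi(\mathsf V_d)}{2L+N-2},\qquad \bar b=\lambda(b+m)+d .
$$

**Proposition 6.** *For these $m$, $d$ and $L$, the constants of Theorem 2 satisfy $(1+d)/2\le\tilde c$ and $\kappa_N\le\tilde\kappa$.*

*Proof.* From $1\le\Pi(V)\le b/(1-\lambda)\le(1+d)/4$ we get $d\ge3$ and $\Pi(\mathsf V_d)>0$. In particular $\log\bar b\ge1$ and $\tilde\epsilon>0$. Integrate (3) with $t=L$ over $\mathsf V_d$. Jensen's inequality and $\mathbb E[S_{N-1}]=N-2$ give $\tilde\epsilon\le\epsilon_N<1$. It follows that $\tilde c\ge1+\bar b\ge1+d$.

For the rates, put

$$
u=-\log\bar\lambda,\qquad v=-\log(1-\tilde\epsilon),\qquad H(s)=\log\{1+e^{-s}(e^u-1)\}.
$$

Then $\kappa_N\le1-\tilde\epsilon(1-\bar\lambda)=e^{H(v)-u}$. On $[0,\infty)$ we have $0<H\le H(0)=u$ and

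$$
H'=-(1-e^{-H})\le-\frac{H}{1+H}\le-\frac{H}{1+u}.
$$

Hence $H(v)\le ue^{-v/(1+u)}\le u(1+u)/(1+u+v)$, and

$$
-\log\kappa_N\ge u-H(v)\ge\frac{uv}{1+u+v}\ge\frac{uv}{\log\bar b+u+v}=-\log\tilde\kappa .\qquad∎
$$

## C The condition $\Lambda(V)<\infty$ cannot be omitted

Let $\mathbb X=\{1,2,\dots\}$, $\Lambda(\{j\})=2^{-j}$ and $w(j)\propto2^{-j^2}$. Put $V(j)=2^{j^2}$ for even $j$ and $V(j)=1$ for odd $j$. Let $R(x,\cdot)=(\delta_x+\Pi)/2$.

Both $w$ and $wV$ are bounded, so $\operatorname{Var}_\Lambda[w]$ and $\Pi(V)$ are finite. The only invariant law of $R$ is $\Pi$, and

$$
RV=\tfrac12V+\tfrac12\Pi(V)\le\tfrac34V+\tfrac12\Pi(V)\mathbf 1_{\mathsf V_d}\qquad\text{for all }d\ge2\Pi(V).
$$

Thus A1(i)–(iii) hold, as do all the hypotheses listed by Samsonov et al. (2022).

Fix $N\ge2$ and start the chain at $j+1$, with $j$ even. All proposals equal $j$ with probability $2^{-(N-1)j}$. In that case i-SIR moves to $j$ with probability at least $1/2$, since $w(j)\ge w(j+1)$. The kernel $R$ then stays at $j$ with probability at least $1/2$. Therefore

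$$
\|K_N(j+1,\cdot)-\Pi\|_V\ge2^{\,j^2-(N-1)j-2}-\Pi(V).
$$

The right side tends to infinity along even $j$, while $V(j+1)=1$. So no bound of the form $C\{V(x)+\Pi(V)\}\kappa^k$ with finite $C$ holds, even for $k=1$.
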